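# Step size thresholds for gradient descent of the frame potential

Claude

*Autonomous unpublished manuscript*

**Abstract:**
Casazza and Fickus proposed constructing unit norm tight frames of $M$ vectors in dimension $N$ by descending the frame potential along great circles, with step size $1/(4M)$. Linearizing about a tight frame suggests that steps as long as $N/M$ might work. We show that in high dimensions, the interval of step sizes that give convergence from almost every start can be extended by only a constant factor. Every step size below $2/M$ works. However, when $N$ is large and $M\geq N+11$, there are step sizes below $7/M$ for which an open set of frames is attracted to periodic orbits that are far from tight. For the variant that steps along the tangent and then renormalizes, we find the exact threshold for randomly perturbed real frames as $N\to\infty$. With step size $\tau/M$ and $\tau<16$, any frame perturbed by Gaussian noise of fixed size converges to a tight frame with probability tending to one. This statement fails for every $\tau>16$.

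## 1. Introduction

Let $\mathbb H_N$ be a real or complex Hilbert space of dimension $N\geq2$. For $M\geq N$, let $\mathbb S_N^M$ be the set of sequences $\{f_m\}_{m=1}^M$ of unit vectors in $\mathbb H_N$. We write $F$ both for such a sequence and for its *analysis operator* $f\mapsto\{\langle f,f_m\rangle\}_{m=1}^M$. The largest eigenvalue of $F^*F$ is the *upper frame bound* of $F$. It is at least $M/N$, with equality precisely when $F$ is a *unit norm tight frame*. These frames are the minimizers of the *frame potential*

$$\mathrm{FP}(F):=\sum_{m,m'=1}^M|\langle f_m,f_{m'}\rangle|^2=\|F^*F\|_{\mathrm{HS}}^2 .$$

The gradient of FP over $\mathbb S_N^M$ is $\{4g_m\}_{m=1}^M$, where $g_m:=F^*Ff_m-\|Ff_m\|^2f_m$. Given a step size $t=\tau/M$, put $h_m:=tg_m$. There are two standard ways to step against the gradient while keeping unit norms:

$$f_m^+=\cos(\|h_m\|)f_m-\frac{\sin\|h_m\|}{\|h_m\|}h_m\qquad\text{or}\qquad f_m^+=\frac{f_m-h_m}{\|f_m-h_m\|}.$$

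We call these *geodesic descent* and *normalized descent*. Each turns $f_m$ toward $-h_m$ through the angle $\omega(\|h_m\|)$, where $\omega(\theta)=\theta$ for the first and $\omega(\theta)=\arctan\theta$ for the second. Each defines a real-analytic map $T$ from $\mathbb S_N^M$ to itself.

Geodesic descent was introduced by Casazza and Fickus [3] with $\tau=1/4$, and was analyzed for $\tau<1/2$ in [4]. These steps look very cautious. At a tight frame the Hessian of FP has norm at most $8M/N$, so no tight frame is linearly unstable until $\tau>N$.

In this paper, we determine how much of this gap can be recovered. In the next section, we find the best constant in the Taylor estimate of [3], and deduce that both methods converge to a tight frame from almost every start when $\tau<2$. In the third section, we show that this fails for geodesic descent on an interval of values $\tau<7$, whenever $N$ is large and $M\geq N+11$. In that range, the first step size at which almost sure convergence breaks down therefore lies between $2/M$ and $7/M$. In the fourth section, we show that normalized descent of randomly perturbed real frames has a sharp threshold at $\tau=16$ as $N\to\infty$.

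The local minimizers of FP were characterized in [2], and the continuous gradient flow is known to reach a tight frame from almost every start [10]. Attracting cycles below the local stability threshold were found for logistic regression in [7, 8], by designing suitable data sets. Here there is no data to design, since $M$ and $N$ determine the objective. The proof of Theorem 7 uses a spherical analogue of the *edge coupling* of Litman [6].

## 2. Monotone descent of the frame potential

Theorem 2 of [3] gives the following estimate with $8M$ in place of $2M$.

**Theorem 1.** *Let $F\in\mathbb S_N^M$ and let $\langle v_m,f_m\rangle=0$ for all $m$. Let $\varphi(s)$ be the frame potential after each $f_m$ has travelled for time $s$ along the great circle with initial velocity $v_m$. Then*

$$\varphi(s)\leq\varphi(0)+4s\,\mathrm{Re}\sum_{m=1}^M\langle g_m,v_m\rangle+2Ms^2\sum_{m=1}^M\|v_m\|^2.\tag{1}$$

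*The constant $2M$ is optimal for all $M\geq N\geq2$.*

*Proof.* We show that $\ddot\varphi\leq4M\sum\|v_m\|^2$. The hypothesis persists along the great circles, so it suffices to do this at $s=0$.

Take two of the vectors $f,f'$, with velocities $v,v'$. Let $\gamma=|\langle f,f'\rangle|$, $\Omega=vf^*-fv^*$ and $\Omega'=v'f'^*-f'v'^*$. Direct differentiation gives

$$\tfrac12\Big(\tfrac{d^2}{ds^2}\gamma^2-\|\Omega-\Omega'\|_{\mathrm{HS}}^2\Big)=|\langle v,f'\rangle|^2+|\langle v',f\rangle|^2-(1+\gamma^2)(\|v\|^2+\|v'\|^2)+4\mathrm{Re}\big(\langle v,v'\rangle\langle f',f\rangle\big).$$

Since $v'\perp f'$, we have

$$2\gamma|\langle v,v'\rangle|\leq\|v\|^2-|\langle v,f'\rangle|^2+\gamma^2\|v'\|^2 .$$

Adding the same inequality with the two vectors exchanged shows that the preceding expression is nonpositive. Hence

$$\ddot\varphi(0)\leq2\sum_{m<m'}\|\Omega_m-\Omega_{m'}\|_{\mathrm{HS}}^2\leq2M\sum_m\|\Omega_m\|_{\mathrm{HS}}^2=4M\sum_m\|v_m\|^2 .$$

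For optimality, take $f_1\perp f_2=\dots=f_M$, and rotate these vectors in their common real plane with angular velocities $M-1,-1,\dots,-1$. Then $\varphi(s)-\varphi(0)=2(M-1)\sin^2(Ms)$ and $\sum\|v_m\|^2=M(M-1)$, so (1) is an equality to second order. ☐

To pass from descent to convergence, we combine three known results.

**Lemma 2.** *Fix $t>0$ and either method. For almost every initial frame the following holds. If all but finitely many steps lower FP by at least a fixed positive multiple of $\sum\|g_m\|^2$, then the iterates converge to a unit norm tight frame.*

*Proof.* For an analytic cost, a bounded sequence converges if each nonzero step lowers the cost strictly, and by at least a fixed multiple of the gradient norm times the step length [1, Theorem 3.2]. The argument is local, and so applies in charts. Our steps have length at most $t(\sum\|g_m\|^2)^{1/2}$, so the iterates converge, necessarily to a critical point.

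At a critical point, $DT=\mathrm I-\frac t4\mathrm{Hess\,FP}$. If the point is not tight, the Hessian has a negative eigenvalue, over either field [10, Theorem 1 and the comment after it]. Thus $DT$ has an eigenvalue greater than $1$.

If a $C^1$ map has an invertible derivative almost everywhere, then only a null set of points converges to such fixed points [11, Theorem 2]. This applies because $T$ is analytic, $\mathbb S_N^M$ is connected, and $DT\geq\mathrm I$ at a maximizer of FP. ☐

**Corollary 3.** *If $0<\tau<2$, then neither method ever increases FP, and both converge to a unit norm tight frame from almost every start. If $\tau>2$, then each method increases FP at some frame.*

*Proof.* A step corresponds to $s=1$ and $v_m=-t_mg_m$, where $t_m=t\,\omega(\|h_m\|)/\|h_m\|$ is at most $t$ and is bounded away from zero. By (1), the step lowers FP by at least $(4-2\tau)\sum t_m\|g_m\|^2$, so Lemma 2 applies when $\tau<2$.

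Now let $f_2=\dots=f_M$ make the angle $\pi/2+\psi$ with $f_1$ in a real plane. Then FP is a constant plus $2(M-1)\sin^2\psi$, and one step replaces $\psi$ by $(1-\tau)\psi+O(\psi^3)$. ☐

## 3. Periodic orbits of geodesic descent

From now on, $\mathrm E$ denotes the average over $m$. For a sequence of scalars or vectors indexed by $m$, we write $\|\cdot\|_2$ for the root mean square and $\|\cdot\|_\infty$ for the maximum. Let $S:=F^*F/M=\mathrm Ef_mf_m^*$ and $\rho_m:=\langle Sf_m,f_m\rangle$, so that $h_m=\tau(Sf_m-\rho_mf_m)$.

Our examples lie near a cone about a unit vector $e$. We write

$$f_m=\sin\varepsilon_m\,e+\cos\varepsilon_m\,b_m,\qquad u_m:=\cos\varepsilon_m\,e-\sin\varepsilon_m\,b_m,\tag{2}$$

where $b_m$ is a unit vector orthogonal to $e$. When the $b_m$ are spread over many dimensions, $S$ is close to $\lambda ee^*$, where $\lambda=\mathrm E\sin^2\varepsilon_m$. A step computed with $\lambda ee^*$ in place of $S$ sends $f_m$ to

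$$-\sin\tilde\varepsilon_m\,e+\cos\tilde\varepsilon_m\,b_m,\qquad\tilde\varepsilon_m:=\omega(\tau\lambda\sin\varepsilon_m\cos\varepsilon_m)-\varepsilon_m.\tag{3}$$

Under (3), equal angles stay equal and follow the map

$$U(\varepsilon):=\omega(\tau\sin^3\varepsilon\cos\varepsilon)-\varepsilon .$$

To first order, a perturbation $\zeta=\{\zeta_m\}$ of equal angles is sent to

$$J_\varepsilon\zeta:=\mu(\varepsilon)(\zeta-\mathrm E\zeta)+U'(\varepsilon)\mathrm E\zeta,\qquad\mu(\varepsilon):=\tau\omega'(\tau\sin^3\varepsilon\cos\varepsilon)\sin^2\varepsilon\cos2\varepsilon-1 .$$

We will show that stable cycles of this model produce attracting families of periodic orbits of $T$. For the $b_m$ we use a spherical $2$-design with a rigidity property. The existence of $2$-designs is classical [9], and the curve $w$ below is of the kind used in [5].

**Lemma 4.** *If $n\geq8$ and $M\geq n+12$, there are unit vectors $\{b_m\}_{m=1}^M$ in $\mathbb R^n$ with $\mathrm Eb_m=0$ and $\mathrm Eb_mb_m^*=\mathrm I/n$ that have the following property. If a matrix $Z$ satisfies $Zb_m=r_mb_m+v$ for all $m$, for some scalars $r_m$ and some vector $v$, then $Z$ is a multiple of $\mathrm I$.*

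*Proof.* Let $\theta_m=2\pi m/M$ and identify $\mathbb C$ with $\mathbb R^2$. For even $n$, put $\ell=n/2$ and $b_m=\sqrt{2/n}\,(\exp(ij\theta_m))_{j=1}^\ell$. For odd $n$, put $\ell=(n+3)/2$ and

$$b_m=\Big(\sqrt{3/n}\,w(\theta_m),\ \sqrt{2/n}\,(\exp(ij\theta_m))_{j=4}^\ell\Big),$$

where $w(\theta)=\big(a\exp(i\theta)-a'\exp(-3i\theta),\,2\sqrt{aa'}\cos2\theta\big)$ with $a+a'=1$ and $aa'=1/6$. One checks that $\|w(\theta)\|=1$. The two moment identities follow from orthogonality of characters, since $M>2\ell$.

Suppose that $Zb_m=r_mb_m+v$, and that $\{r_m\}$ has a nonzero Fourier coefficient at $k$. Let $\Gamma=\{\pm4,\dots,\pm\ell\}$. Comparing frequencies gives $k+\Gamma\subseteq[-\ell,\ell]$ modulo $M$.

The residues outside $[-\ell,\ell]$ form a block $B$ of length at least $8$, and $B-k$ avoids $\Gamma$. The complement of $\Gamma$ consists of $B$ and a separate block of length $7$, so $k=0$. Thus $r_m$ is constant. Averaging over $m$ gives $v=0$, and the claim follows. ☐

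**Theorem 5.** *Fix either method. Suppose that for $\tau=\tau_0$, the map $U$ has a cycle $\varepsilon^{(0)},\dots,\varepsilon^{(K-1)}$ in $(0,\pi/2)$ with*

$$\Big|\prod_kU'(\varepsilon^{(k)})\Big|<1,\qquad\Big|\prod_k\mu(\varepsilon^{(k)})\Big|<1.\tag{4}$$

*Let $x_0<\min_k\sin^2\varepsilon^{(k)}$. Then there are an open interval $I\ni\tau_0$ and an $N_0$ such that the following holds whenever $\tau\in I$, $N\geq N_0$ and $M\geq N+11$. Every frame in some nonempty open subset of $\mathbb S_N^M$ is attracted to a periodic orbit on which the upper frame bound exceeds $x_0M$.*

*Proof.* By traversing the cycle twice, we may assume that $K$ is even. Put $n=N-1$, and abbreviate $s=\sin\varepsilon$ and $c=\cos\varepsilon$.

Suppose that all angles in (2) equal $\varepsilon$, and that $\{b_m\}$ is a tight frame for $e^\perp$ with mean zero. Then $S$ has eigenvalue $s^2$ on $e$ and $c^2/n$ on $e^\perp$. A step keeps the $b_m$, replaces $e$ by $-e$, and replaces $\varepsilon$ by $\omega(\tau(s^2-c^2/n)sc)-\varepsilon$.

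By the implicit function theorem, this map of $\varepsilon$ has a cycle near the given one when $\tau$ is near $\tau_0$ and $n$ is large. We now let $\varepsilon^{(k)}$ denote that cycle. Both quantities in (4) remain below some fixed $q<1$. Let $F_0$ be the frame with angle $\varepsilon^{(0)}$ and with the $b_m$ of Lemma 4.

*Real perturbations.* Implied constants here do not depend on $M$ or $N$. We follow each step by the reflection $\mathrm I-2ee^*$, which does not change $T^K$. At the $k$th point of the orbit, perturb the angles by $\zeta_m$ and the $b_m$ by $\beta_m\perp e,b_m$. Put $\mathcal A\beta:=\mathrm E(\beta_mb_m^*+b_m\beta_m^*)$. To first order, $S$ changes by $2sc(\mathrm E\zeta)ee^*+pe^*+ep^*+Z$, where

$$p=\cos2\varepsilon\,\mathrm E\zeta_mb_m+sc\,\mathrm E\beta_m,\qquad Z=c^2\mathcal A\beta-2sc\,\mathrm E\zeta_mb_mb_m^* .$$

Let $P_m$ project onto $\{e,b_m\}^\perp$, and let $\theta=\tau(s^2-c^2/n)sc$. Differentiating the step gives

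$$\begin{aligned}\zeta_m^+&=\tau\omega'(\theta)\Big[\big((s^2-\tfrac{c^2}n)\zeta_m+\langle p,b_m\rangle\big)\cos2\varepsilon+sc\big(2sc\,\mathrm E\zeta-\langle Zb_m,b_m\rangle\big)\Big]-\zeta_m,\\ \beta_m^+&=\beta_m-v_kP_m(sp+cZb_m),\end{aligned}\tag{5}$$

where $v_k=\tau\sin\omega(\theta)/(\theta\cos\varepsilon^{(k+1)})$. This number is positive, because $\omega(\theta)=\varepsilon^{(k)}+\varepsilon^{(k+1)}\in(0,\pi)$.

Rotating $e$ toward $a\in e^\perp$ gives the perturbation $(\zeta_m,\beta_m)=(-\langle a,b_m\rangle,\tan\varepsilon\,P_ma)$. The derivative carries such rotations to rotations, so we may work modulo them. Each class has a unique representative with $\beta$ in $\mathcal B:=\{\beta:\mathrm E\beta_m=0\}$. Passing to it projects $\beta$ orthogonally onto $\mathcal B$, and changes $\zeta$ by $O(n^{-1/2}\|\mathrm E\beta_m\|)$ in the norm $\|\cdot\|_2$.

Regard $\mathcal A$ as an operator on $\mathcal B$, and put $R=\|\zeta\|_2+\|\mathcal A\beta\|_{\mathrm{HS}}$. Tightness gives $\|\{Zb_m\}\|_2=n^{-1/2}\|Z\|_{\mathrm{HS}}$ for every $Z$. By duality, $\|\mathcal A\|\leq2n^{-1/2}$, $p=O(n^{-1/2}R)$ and $Z=c^2\mathcal A\beta+O(n^{-1/2}R)$. Modulo rotations, (5) therefore reads

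$$\zeta^+=J_\varepsilon\zeta+O(n^{-1/2}R),\qquad\beta^+=\beta-\tfrac12v_kc\,\mathcal A^*Z .$$

In particular, $\mathcal A\beta$ changes by $O(R/n)$ at each step. After $K$ steps, $\beta$ has become $\beta-\mathcal A^*(\gamma\mathcal A\beta+O(n^{-1/2}R))$, where $\gamma=\frac12\sum_kv_k\cos^3\varepsilon^{(k)}$ is bounded away from zero. Over one period, the quantity $\|\zeta\|_2^2+\|\beta\|_2^2$ thus falls by at least

$$(1-q^2)\|\zeta\|_2^2+2\gamma\|\mathcal A\beta\|_{\mathrm{HS}}^2-O(n^{-1/2}R^2).$$

For large $n$, this is positive unless $R=0$. Let $\mathcal K$ be the span of the rotations and of the pairs $(0,\beta)$ with $\beta\in\mathcal B$ and $\mathcal A\beta=0$. Then $DT^K(F_0)$ fixes $\mathcal K$, and induces a strict contraction on the real perturbations modulo $\mathcal K$.

*Imaginary perturbations.* These arise only in the complex case. They form an invariant subspace, since $T$ commutes with conjugation.

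A step has the form $f_m^+=a_mf_m-a'_mSf_m$. The real coefficients $a_m,a_m'$ are invariant under conjugation, so their derivatives in imaginary directions vanish. On our orbit they do not depend on $m$. Writing $X=F^*$, we may therefore differentiate $X\mapsto(a-a'XX^*/M)X$ instead, with $a,a'$ held constant. This map commutes with multiplication by unitaries on either side. Hence $DT^K(F_0)$ fixes

$$\mathcal K':=\{iH_1X+iXH_2:\ H_1,H_2\text{ real symmetric}\}.$$

The singular value decomposition of $X$ shows that a complement of $\mathcal K'$ consists of the matrices $iWX$, where $W$ is real antisymmetric and $We=0$. The $k$th step multiplies $W$ by

$$\frac{a-3a'c^2/n}{a-a'c^2/n}=1-\frac{2v_kc^3}{n},$$

which lies in $(0,1)$ for large $n$.

*The attracting family.* For $F$ near $F_0$, let $e'$ be a top unit eigenvector of $S$. Let $\Phi(F)$ consist of the numbers $\arcsin|\langle f_m,e'\rangle|-\varepsilon^{(0)}$, together with the traceless part of $S$ on $e'^\perp$, identified smoothly with $e^\perp$. Up to unimodular factors, the frames in $\mathcal M:=\Phi^{-1}(0)$ have the form considered at the start of the proof. They are therefore fixed by $T^K$.

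The derivative of $\Phi$ at $F_0$ vanishes on rotations. For $\beta\in\mathcal B$, it sends $(\zeta,\beta)$ to the sequence

$$\big\{\zeta_m+\langle p,b_m\rangle/(s^2-c^2/n)\big\}=(\mathrm I+O(1/n))\zeta,$$

together with the traceless part of $Z$. It vanishes on $\mathcal K'$, and sends $iWX$ to $(0,2ic^2W/n)$.

Moreover, $\mathcal A$ maps $\mathcal B$ onto the traceless real symmetric operators on $e^\perp$. Indeed, if such an operator $Z$ is orthogonal to the range, then $Zb_m=r_mb_m+v$ for some $r_m$ and $v$, and Lemma 4 gives $Z=0$. So $\Phi$ is a submersion at $F_0$, and $\mathcal M$ is a manifold there. Its tangent space is $\mathcal K$, or $\mathcal K\oplus\mathcal K'$ in the complex case.

In coordinates $(y,z)$ centered at $F_0$ with $\mathcal M=\{z=0\}$, we conclude that

$$T^K(y,z)=\big(y+O(\|z\|),\ Az+o(\|z\|)\big)\quad\text{as }(y,z)\to0,$$

where $\|A\|<1$ in a suitable norm. For every start near $F_0$, the $z$ coordinate decays geometrically, and so $y$ stays small and converges. The upper frame bounds on the limiting orbit are the numbers $M\sin^2\varepsilon^{(k)}$. ☐

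It remains to find a cycle satisfying (4). We use a standard device from one-dimensional dynamics. The cycle passes through a critical point of $U$, which makes the first product zero. It also lingers near a fixed point at which $|\mu|<1$, which makes the second product small.

**Theorem 6.** *There are a nonempty open interval $I\subset(2\pi,7)$ and an $N_0$ such that the following holds over either field. If $\tau\in I$, $N\geq N_0$ and $M\geq N+11$, then geodesic descent attracts a nonempty open set of frames to periodic orbits on which the upper frame bound exceeds $M/3$.*

*Proof.* Here $U(\varepsilon)=\tau\sin^3\varepsilon\cos\varepsilon-\varepsilon$, and $U'=\tau x(3-4x)-1$ where $x=\sin^2\varepsilon$. For $\tau\in[2\pi,7]$, define $z_0\in(0,\pi/2)$ by $\sin^2z_0=(3+\sqrt{9-16/\tau})/8$. Then $U$ increases on $[0.65,z_0]$, decreases on $[z_0,\pi/2]$, and is concave on $[\pi/4,\pi/2]$. Both $z_0$ and $U(z_0)$ increase with $\tau$. To three decimals, we have:

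| $\tau$ | $z_0$ | $U(z_0)$ | $U(U(z_0))$ |
|---|---|---|---|
| $2\pi$ | 0.983 | 1.025 | 1.012 |
| $7$ | 0.990 | 1.254 | 0.616 |

Thus $z_0<U(z_0)<\pi/2$ throughout this range.

Let $\tau\in(2\pi,7]$. The ratio $U(\varepsilon)/\varepsilon$ increases on $(0,\pi/4]$, while $U(0.65)<0.59$ and $U(\pi/4)>\pi/4$. So $U$ has a unique fixed point $z_\infty\in(0.65,\pi/4)$. Using concavity beyond $\pi/4$, we get $U(\varepsilon)>\varepsilon$ on $(z_\infty,z_0]$. The fixed point equation gives

$$\mu(z_\infty)=4z_\infty\cot(2z_\infty)-1\in(-1,1).\tag{6}$$

Define $z_{j+1}\in(z_\infty,z_j)$ by $U(z_{j+1})=z_j$. Fix $\tau_1>2\pi$ so close to $2\pi$ that $U(U(z_0))>z_0$ there. The $z_j$ are continuous in $\tau$ and decrease to $z_\infty$, uniformly on $[\tau_1,7]$ by Dini's theorem.

For each $j\geq1$, the difference $U(U(z_0))-z_j$ is positive at $\tau_1$ and negative at $7$, so it vanishes in between. At such a parameter,

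$$z_0,\ U(z_0),\ z_j,\ z_{j-1},\dots,z_1$$

is a cycle in $(0.65,\pi/2)$. The first product in (4) is zero, since $U'(z_0)=0$. By (6) and uniform convergence, the second tends to zero as $j\to\infty$. Since $\sin^2(0.65)>1/3$, Theorem 5 applies for large $j$. ☐

## 4. The threshold for normalized descent

For normalized descent, the fixed points of $U$ in $(0,\pi/2)$ are the solutions of $\tau\sin^2\varepsilon\cos2\varepsilon=2$. These exist precisely when $\tau\geq16$. For $\tau>16$, let $\varepsilon_*$ be the larger solution, and put

$$x:=\sin^2\varepsilon_*=\tfrac14\big(1+\sqrt{1-16/\tau}\big),\qquad\chi:=\cos2\varepsilon_*\in(0,\tfrac12).$$

Then $\tau x\chi=2$, and both $\mu(\varepsilon_*)=2\chi^2-1$ and $\nu:=U'(\varepsilon_*)=2\chi(1+2\chi)-1$ lie in $(-1,1)$. Thus Theorem 5 applies for every $\tau_0>16$. In the real case we prove more: there is a trapping region whose size does not depend on $M$ or $N$.

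**Theorem 7.** *Let $\mathbb H_N$ be real, let $\tau>16$, and let $\eta>0$. There is a $\delta>0$, depending only on $\tau$ and $\eta$, with the following property. If $F\in\mathbb S_N^M$ satisfies*

$$\max_m|\langle f_m,e\rangle-\sqrt x|+\|S-xee^*\|_{\mathrm{HS}}\leq\delta\tag{7}$$

*for some unit vector $e$, then every iterate of normalized descent satisfies (7), for some unit vector, with $\eta$ in place of $\delta$.*

*Proof.* Changing $\delta$ by a constant factor, we may take $e$ to be a top eigenvector of $S$. In the notation (2), we then have

$$S=\lambda ee^*+C,\qquad C=\mathrm E\cos^2\varepsilon_m\,b_mb_m^*,\qquad\mathrm E\sin\varepsilon_m\cos\varepsilon_m\,b_m=0.\tag{8}$$

Put $\zeta_m=\varepsilon_m-\varepsilon_*$, $\psi=\|C\|_{\mathrm{HS}}$ and $\gamma_m=\|Cb_m\|$, and let $s=\sin\varepsilon_*$ and $c=\cos\varepsilon_*$. Implied constants depend only on $\tau$. The notation $o(\cdot)$ refers to the limit $\|\zeta\|_\infty+\psi\to0$, uniformly in $M$ and $N$. Since $\mathrm Eb_mb_m^*\leq2C$, for any scalars or vectors $v_m$ we have

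$$\|\mathrm Ev_mb_m^*\|_{\mathrm{HS}}\leq\sqrt{2\psi}\,\|v\|_2,\qquad\|\gamma\|_\infty\leq\psi,\qquad\|\gamma\|_2^2\leq2\psi^3.\tag{9}$$

We first show that the angles are controlled by $\psi$, and then control $\psi$ with a Lyapunov function.

*The angles.* The vector $f_m^+$ differs from (3) by $O(\gamma_m)$. By (8) and (9), the component of $S^+e$ orthogonal to $e$ is $O(\kappa)$, where $\kappa=\sqrt\psi\,\|\zeta\|_2+\|\gamma\|_2$. Also $\langle S^+e,e\rangle=x+o(1)$, and the compression of $S^+$ to $e^\perp$ has Hilbert–Schmidt norm $O(\psi)$. Eigenvector perturbation and interlacing give

$$e^+=-e+O(\kappa),\qquad\lambda^+=\langle S^+e,e\rangle+O(\kappa^2),\qquad\psi^+=O(\psi).\tag{10}$$

Hence $\zeta_m^+=(J_{\varepsilon_*}\zeta)_m+O(\zeta_m^2+\|\zeta\|_2^2+\gamma_m+\kappa)$. In the norms $|\zeta|_p:=|\mathrm E\zeta|+\|\zeta-\mathrm E\zeta\|_p$, there is thus a fixed $q<1$ such that

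$$|\zeta^+|_\infty\leq q|\zeta|_\infty+O(\psi),\qquad|\zeta^+|_2\leq q|\zeta|_2+O(\psi^{3/2}).\tag{11}$$

*A functional of two consecutive iterates.* Define

$$\Lambda(F):=\|S\|_{\mathrm{HS}}^2+\|S^+\|_{\mathrm{HS}}^2-2x^2+\tfrac4\tau\mathrm E\log\big(\langle f_m,f_m^+\rangle/\chi\big).$$

Write $\langle f_m^+,-e\rangle=\sin\sigma_m$, so that $\sigma_m=\tilde\varepsilon_m+O(\gamma_m)$. The normalized projection of $f_m^+$ onto $e^\perp$ is within $O(\gamma_m)$ of $b_m$. Therefore $\langle f_m,f_m^+\rangle=\cos(\varepsilon_m+\sigma_m)+O(\gamma_m^2)$. By (10), $\Lambda(F)-\psi^2-(\psi^+)^2$ equals

$$(\mathrm E\sin^2\varepsilon_m)^2+(\mathrm E\sin^2\sigma_m)^2-2x^2+\tfrac4\tau\mathrm E\log\big(\cos(\varepsilon_m+\sigma_m)/\chi\big)+O(\kappa^2).$$

Expand about $\varepsilon_m=\sigma_m=\varepsilon_*$. The constant term is zero, and the linear terms vanish because $\tau x\chi=2$. Thus

$$\Lambda(F)=\psi^2+(\psi^+)^2+O(\|\zeta\|_2^2+\psi^3).\tag{12}$$

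*The change in $\Lambda$.* Let $F,F',F'',F'''$ be consecutive iterates. Put $d_m=f_m''-f_m$, $\xi_m=\langle d_m,u_m\rangle$ and $D=\mathrm Ed_m$. Each step agrees with $\mathrm I-2ee^*$ up to $o(1)$, so $\|d\|_\infty=o(1)$. We have the exact identities

$$\langle d_m,f_m\rangle=-\tfrac12\|d_m\|^2,\qquad\frac{\langle f_m'',f_m'\rangle}{\langle f_m,f_m'\rangle}=1-\tfrac12\|d_m\|^2-\langle h_m,d_m\rangle,$$

$$\|S''\|_{\mathrm{HS}}^2-\|S\|_{\mathrm{HS}}^2=\|S''-S\|_{\mathrm{HS}}^2+2\mathrm E\big[\tfrac2\tau\langle h_m,d_m\rangle-\rho_m\|d_m\|^2+\langle Sd_m,d_m\rangle\big].$$

On expanding the logarithm, the terms linear in $d$ cancel, leaving

$$\Lambda(F')-\Lambda(F)=\|S''-S\|_{\mathrm{HS}}^2+\tfrac2\tau\mathrm E\big[\tau\langle Sd_m,d_m\rangle-(1+\tau\rho_m)\|d_m\|^2-\langle h_m,d_m\rangle^2\big]+o(\|d\|_2^2).$$

Here $\rho_m=x^2+o(1)$, $h_m=\tan(2\varepsilon_*)u_m+o(1)$ and $\langle d_m,e\rangle=c\xi_m+o(\|d_m\|)$. Up to $o(\|d_m\|^2)$, the bracket therefore equals

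$$-\|d_m\|^2-\tau x^2(\|d_m\|^2-\xi_m^2)+(2-\tan^22\varepsilon_*)\xi_m^2 .$$

This is at most $-\|d_m\|^2$, since $\tan^22\varepsilon_*>3$. By (9), we also have $S''-S=s(De^*+eD^*)+o(\|d\|_2)$. As $s^2<1/2$, it follows that

$$\Lambda(F')-\Lambda(F)\leq2\|D\|^2-\big(\tfrac2\tau-o(1)\big)\|d\|_2^2.\tag{13}$$

*The mean displacement.* The operator $\mathrm Eh_mf_m^*=\tau(S^2-\mathrm E\rho_mf_mf_m^*)$ is symmetric, and $f_m'/\langle f_m,f_m'\rangle=f_m-h_m$. Applying this to two consecutive steps shows that $\mathrm Ez_mf_m'^*$ is symmetric, where

$$z_m:=\frac{f_m''}{\langle f_m'',f_m'\rangle}-\frac{f_m}{\langle f_m,f_m'\rangle}=(\chi^{-1}+o(1))d_m+O(\|d_m\|)f_m .$$

So if $P$ projects onto $e^\perp$, then $\mathrm E\langle f_m',e\rangle Pz_m=\mathrm E\langle z_m,e\rangle Pf_m'$. By (9), the left side is $-(s/\chi)PD+o(\|d\|_2)$ and the right side is $o(\|d\|_2)$. Consequently

$$D=c(\mathrm E\xi)e+o(\|d\|_2),\qquad S''-S=2sc(\mathrm E\xi)ee^*+o(\|d\|_2).\tag{14}$$

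Now $f_m'$ is a function of $(f_m,S)$, and $f_m'''$ is the same function of $(f_m'',S'')$. The first two derivatives of this function are bounded independently of $N$. Hence $d_m':=f_m'''-f_m'$ satisfies $\|d'\|_2=O(\|d\|_2)$. Linearizing at $(se+cb_m,xee^*)$ and using (3) and (14) gives

$$\langle d_m',e\rangle=-c(J_{\varepsilon_*}\xi)_m+o(\|d_m\|+\|d\|_2).$$

By (14) applied to $F'$, the vector $D'=\mathrm Ed_m'$ is parallel to $e$ up to $o(\|d\|_2)$. Averaging the last display thus gives $\|D'\|=|\nu|\|D\|+o(\|d\|_2)$. Together with (13), this shows that

$$\Psi(F):=\Lambda(F)+\frac{2\|D\|^2}{1-\nu^2}$$

satisfies $\Psi(F')\leq\Psi(F)$ whenever $\|\zeta\|_\infty+\psi$ is small enough.

*Conclusion.* Fix a small $r>0$. Since $\Psi=o(1)$, we may choose $\delta$ so that the initial frame has $\Psi\leq r^3$ and $\|\zeta\|_\infty+\psi\leq r^3$.

Suppose that $\psi\leq r$ up to a given iterate. By (11), we have $\|\zeta\|_\infty=O(r)$ and $\|\zeta\|_2=O(r^{3/2})$ up to that iterate, so $\Psi$ has not increased. Then (12) gives $(\psi^+)^2\leq\Psi+O(r^3)=O(r^3)$, and so $\psi^+\leq r$. By induction, $\|\zeta\|_\infty+\psi=O(r)$ for all iterates. Taking $r$ small in terms of $\eta$ completes the proof. ☐

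We next show that for $\tau<16$, no obstruction of any kind affects a typical frame that is well distributed. Call $F$ *$(\alpha,L)$-spread* if every subspace of dimension at most $L$ is at distance less than $\alpha$ from at most $M/L$ of the $f_m$.

**Theorem 8.** *Let $0<\tau<16$ and $0<\alpha\leq1$. There is an $L$, depending only on $\tau$ and $\alpha$, such that over either field, normalized descent converges to a unit norm tight frame from almost every $(\alpha,L)$-spread frame.*

*Proof.* Put $y_m=\tau\rho_m$. A step has the form

$$f_m^+=a_mf_m-a_m'Sf_m,\qquad a_m=\frac{1+y_m}{\sqrt{1+\|h_m\|^2}}\leq17,\qquad0<a_m'\leq16 .$$

Thus the part of $f_m$ that $S$ nearly annihilates is multiplied by $a_m$. We show that these factors expand on average.

Let $k=\tau\|S\|_{\mathrm{HS}}/4$. Then $\mathrm Ey_m=16k^2/\tau$. Since $\tau S\leq4k\mathrm I$, we also have $\|h_m\|^2\leq y_m(4k-y_m)$. Define

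$$(y_*,p)=\Big(k^2,\frac{2k^2}{(1+k^2)^2}\Big)\ \text{ if }k\leq1,\qquad(y_*,p)=\Big(2k-1,\frac1{2k}\Big)\ \text{ if }k>1 .$$

In both cases $2k-1\leq y_*\leq k^2$, so $a_m^{-2}\leq R(y_m)$, where $R(y):=1-2y(y-y_*)/(1+y)^2$. We claim that

$$\log R(y)\leq p(k^2-y),\qquad0\leq y\leq4k.\tag{15}$$

If $y\geq y_*$, then $0<R\leq1$, and so

$$\log R\leq\frac{2(R-1)}{R+1}=-\frac{2y}{1+(2+y_*)y}\,(y-y_*).$$

The last fraction increases with $y$, and is at least $p$ at $y=k^2$. This gives (15) for $y\geq k^2$. For $y_*\leq y\leq k^2$, the two sides of (15) have the right signs.

If $y<y_*$ and $k\leq1$, then $\log R\leq R-1\leq p(k^2-y)$, since $2y/(1+y)^2$ increases on $[0,1]$. If $y<y_*$ and $k>1$, we use the identity

$$R(y)=k-\frac{y-1}2-\frac{(y-1)^2(y_*-y)}{2(1+y)^2}.$$

It gives $\log R\leq\log k-(y-1)/(2k)$, and (15) follows from $\log k\leq(k^2-1)/(2k)$.

Averaging (15) yields

$$\mathrm E\log a_m\geq\tfrac12pk^2\big(\tfrac{16}\tau-1\big).\tag{16}$$

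Since $pk^2$ increases with $k$, the right side is at least some $c_\tau>0$ whenever $\|S\|_{\mathrm{HS}}\geq1/100$.

Choose an integer $K>(1+\log(2/\alpha))/c_\tau$, and let $L=K17^K$. Suppose that $\|S\|_{\mathrm{HS}}\geq1/100$ at each of the first $K$ iterates. Let $V$ be the span of all eigenvectors of these $K$ operators with eigenvalues above $17^{-K}$. Each operator has trace $1$, so $\dim V\leq L$.

Let $P$ project onto $V^\perp$, and let $A_m$ be the product of the $K$ successive values of $a_m$. Each step multiplies $Pf_m$ by $a_m$, up to an error of norm at most $16\cdot17^{-K}$. After $K$ steps the accumulated error is less than $1$, so the initial vectors satisfy $A_m\|Pf_m\|\leq2$. As $F$ is spread,

$$\mathrm E\log A_m\leq\log(2/\alpha)+(K\log17)/L\leq\log(2/\alpha)+1 .$$

This contradicts (16). Hence some iterate has $\mathrm{FP}<(M/100)^2$.

From then on, descent is monotone. Indeed, follow a step as in Theorem 1, with $v_m=-t_mg_m$ as in Corollary 3, and put $G=\sum t_m\|g_m\|^2$. Then $\dot\varphi(0)=-4G$. By equation (8) of [3],

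$$\ddot\varphi\leq4\|\dot FF^*\|_{\mathrm{HS}}^2+2\|\dot F^*F+F^*\dot F\|_{\mathrm{HS}}^2\leq12\sqrt\varphi\,\sum_m\|v_m\|^2 .$$

This is at most $4G$ as long as $\varphi\leq(M/50)^2$. So $\varphi$ does not increase on $[0,1]$, and $\varphi(1)\leq\varphi(0)-2G$. Lemma 2 now applies. ☐

Together, the last two theorems locate the threshold.

**Theorem 9.** *Let $\mathbb H_N$ be real. Start normalized descent at the normalizations of the vectors $f_m+\sigma z_m$, where $F\in\mathbb S_N^M$ and the $z_m$ are independent centered Gaussian vectors with covariance $\mathrm I/N$. Fix $\tau$ and $\sigma$, and let $N\to\infty$ with $M=M(N)\geq N$.*

*(a) Let $0<\tau<16$. For every $\sigma>0$ and every choice of the frames $F$, the iterates converge to a unit norm tight frame with probability tending to $1$.*

*(b) Let $\tau>16$, $\log M=o(N)$ and $f_1=\dots=f_M$. There are arbitrarily small $\sigma>0$ for which, with probability tending to $1$, all but finitely many iterates have upper frame bound greater than $M/4$.*

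*Proof.* For (a), let $\alpha=\sigma/(4+8\sigma)$ and take $L$ from Theorem 8. Fix an $L$-dimensional subspace $V$. Outside an event of probability $\exp(-c_0N)$, where $c_0>0$ is absolute and $N$ is large, we have $\|z_m\|\leq2$ and $\mathrm{dist}(f_m+\sigma z_m,V)\geq\sigma/2$. This follows from $\chi^2$ tail bounds, since translating a centered ball cannot increase its Gaussian measure. The $m$th normalized vector is then at distance at least $2\alpha$ from $V$.

The projections of rank $L$ have an $\alpha$-net of size $\exp(O(N))$ in operator norm. So the initial frame fails to be $(\alpha,L)$-spread with probability at most

$$\exp(O(N))\,2^M\exp(-c_0NM/L)\to0 .$$

Its distribution is absolutely continuous, so Theorem 8 applies.

For (b), say that a sequence of random frames *has angle $\varepsilon$* if, for suitable $e$, the left side of (7) with $\sin^2\varepsilon$ in place of $x$ tends to zero in probability. Since $\log M=o(N)$, the quantities $\|z_m\|-1$, $\langle z_m,f_1\rangle$ and $\langle z_m,z_{m'}\rangle$ for $m\neq m'$ tend to zero uniformly, in probability. Hence the initial frames have angle $\operatorname{arccot}\sigma$. By (3), one step turns an angle $\varepsilon\in(0,\pi/2)$ into $|U(\varepsilon)|$.

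The function $-U$ is negative at $\varepsilon_*$, equals $\pi/2$ at $\pi/2$, and satisfies $-U(\varepsilon)<\varepsilon$ in between. So $\varepsilon_*$ has a chain of successive preimages under $-U$ that increases to $\pi/2$. Let $\sigma$ be the cotangent of any of them. After a fixed number of steps the frames have angle $\varepsilon_*$, and Theorem 7 applies with $\eta<x-1/4$. ☐

The same failure occurs for a familiar initialization. Take the normalized columns of an $N\times M$ matrix with independent entries uniform on $[0,1]$, where $\log M=o(N)$. By Hoeffding's inequality, these frames have angle $60^\circ$. For $\tau=25$, the next three angles are approximately $23.0^\circ$, $30.9^\circ$ and $40.1^\circ$. The angles then converge to $\varepsilon_*\approx39.2^\circ$, because $|U'|<1$ on $[36^\circ,45^\circ]$. So with probability tending to $1$, normalized descent with step size $25/M$ does not converge to a tight frame from this start.

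Two questions remain open. For geodesic descent, we have placed the first failure between $2/M$ and $7/M$, but we have not found the exact constant. For normalized descent, we do not know whether the spread hypothesis of Theorem 8 can be dropped when $N$ is large.
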